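# On Minimizing Regret in ε-Best Arm Identification Near the Top of the Reward Range

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-confidence ε-best arm identification with rewards in $[0,1]$, where the cost is the regret accumulated before stopping. Existing theory gives regret of order $\log(1/\delta)$ and assumes that the best mean $\mu_1$ is below $1-\varepsilon$. We determine what happens otherwise. For Bernoulli rewards, under a consistency condition of Lai–Robbins type, the optimal regret has order $\sqrt{\log(1/\delta)}$ when $\mu_1=1-\varepsilon$ and order $\log\log(1/\delta)$ when $\mu_1>1-\varepsilon$. The exact constants follow from one formula, valid for every exponential family on $[0,1]$, which one algorithm attains on every fixed instance. Near $\mu_1=1-\varepsilon$, the formula generally cannot be attained uniformly. For Bernoulli rewards we compute the exact price of uniformity, whose supremum over instances is $2/(2-e^{-3/2})$. We also show that the square-root rate requires $\exp(\Omega(\sqrt{\log(1/\delta)}))$ samples.

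## 1 Introduction

In ε-best arm identification (ε-BAI), a learner samples $K$ arms and must return, with probability at least $1-\delta$, an arm whose mean is within ε of the largest mean $\mu_1$. Jin, Yang and Tan [7] charge the learner for the regret incurred before stopping. Write $L=\log(1/\delta)$ and $\Delta_i=\mu_1-\mu_i$. Among policies that return the best arm with probability tending to one, they identify the optimal regret as $(C^*+o(1))L$, where

$$C^*=\sum_{i\ge2}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu_1+\varepsilon)}.$$

This formula needs $\mu_1+\varepsilon$ to be a possible mean, which [7] assumes. A treatment with a 96% success rate, tested with a 5% tolerance, violates the assumption. The divergences are then infinite and the constant is zero. *What does identification cost when the best arm is within ε of perfect?*

The answer involves a cost that is invisible at scale $L$. Pulls of the best arm carry no regret, but a learner cannot safely make $n$ of them without about $\log n$ pulls of every other arm. Our contributions are as follows.

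1. In Section 4.2, we prove a lower bound that combines this cost with the cost of certifying the answer. For Bernoulli rewards it has order $\sqrt L$ at $\mu_1=1-\varepsilon$ and order $\log L$ above. In other families, the rate at $\mu_1=1-\varepsilon$ can be any power of $L$ with exponent in $(0,1/2)$.
2. In Section 4.3, we show that Bernoulli instances near this boundary contain a rent-or-buy problem, which forces an explicit price of adaptation. Section 4.4 gives the number of samples needed at the boundary.
3. In Section 5, we propose `KLUCB+Certify`. One version matches the lower bound on every fixed instance. A randomized version matches the price of adaptation.

## 2 Related Work

**Best Arm Identification.** The asymptotic sample complexity of ε-BAI was determined by Degenne and Koolen [3] and Garivier and Kaufmann [5]. Regret up to stopping was studied by Yang et al. [15] for exact identification and by Wu et al. [14] as a case of cost-aware exploration. The closest work is [7]. The optimal costs in these papers have order $L$.

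When $\mu_1>1-\varepsilon$, it suffices to find an arm above the known threshold $1-\varepsilon$, as in good arm identification. There, Kano et al. [8] show that a UCB rule pulls inferior arms $O(\log L)$ times; see also Cho et al. [2]. This anticipates the order of our upper bound in that regime. We know of no earlier counterpart of the matching lower bound, the boundary rates, or the price of adaptation.

**Regret Minimization.** We use the change of measure of Lai and Robbins [11], applied at a random horizon, and the `KL-UCB` algorithm [1, 4]. Merlis and Mannor [13] found a related transition for lenient regret, which becomes bounded when the best mean is close enough to one. The equalizing distributions in Appendix D follow the method of Karlin et al. [9] for randomized ski rental.

## 3 Problem Definition

Fix $K\ge2$ and $\varepsilon\in(0,1/2)$. An instance is a vector of means $\boldsymbol\mu\in(0,1)^K$. A possibly randomized policy pulls arms sequentially, stops at time τ, and returns $i_{\rm out}$. Let $N_i$ be its total number of pulls of arm $i$. Its regret is $R=\sum_i\Delta_iN_i$. We analyze regret on the set $\mathcal M$ of instances with a unique best arm, which we label 1.

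**Definition 3.1** (following [7]). A family of policies indexed by δ is **ε-PAC** if, on every instance, each member stops almost surely and returns an ε-best arm with probability at least $1-\delta$. It is **ε-PAC\*** if also $\mathbb P_{\boldsymbol\mu}(i_{\rm out}=1)\to1$ on $\mathcal M$.

The *margin* of an instance is $\gamma=\mu_1+\varepsilon-1$. We call the instance *subcritical*, *critical* or *supercritical* when γ is negative, zero or positive.

**Definition 3.2.** An ε-PAC family is **efficient** if $\sup_{\boldsymbol\lambda\in\mathcal K}\mathbb E_{\boldsymbol\lambda}[R]\le L^{o(1)}$ for every compact set $\mathcal K\subset\mathcal M$ of supercritical instances.

Like consistency in [11], this condition excludes policies that bet a huge number of pulls on one label.

## 4 Lower Bounds

### 4.1 One-Dimensional Exponential Family

Let ν be a probability measure on $[0,1]$ whose support contains 0 and 1. Rewards follow the family $d\nu_\theta(x)\propto e^{\theta x}d\nu(x)$, $\theta\in\mathbb R$, whose means fill $(0,1)$. Let $\theta(y)$ be the parameter with mean $y$. Its derivative is the reciprocal of the variance, so $\theta'(y)\ge1/(y(1-y))$. We have [6]

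$$\mathrm{kl}(x,y)=\int_x^y(v-x)\,\theta'(v)\,dv.\tag{1}$$

We set $\mathrm{kl}(x,y)=\infty$ for $x<1\le y$.

**Frequently Used Notations.** For $i\ge2$, let

$$a_i=\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu_1)},\qquad d_i=\frac{\Delta_i}{1-\mu_i}.$$

Let $A=\sum_{i\ge2}a_i$ be the Lai–Robbins constant, and let $n_0=L\log^2L$. Limits are taken as $\delta\downarrow0$. We write $\boldsymbol\mu\to\boldsymbol\mu^0$ when the instance may depend on δ and converges to $\boldsymbol\mu^0\in\mathcal M$. A bound that holds for all such sequences holds uniformly on compact sets.

### 4.2 Lower Bound on Regret

Define the *characteristic regret* $\Phi=\Phi_{\boldsymbol\mu}=\inf_{n\ge n_0}\Psi(n)$, where

$$\Psi(n)=\sum_{i\ge2}\Delta_i\max\left\{\frac{\log n}{\mathrm{kl}(\mu_i,\mu_1)},\ \frac{L}{\mathrm{kl}\big(\mu_i,\ \mu_1+\varepsilon-\sqrt{L/n}\big)}\right\}.\tag{2}$$

The first entry is the number of pulls of arm $i$ needed to justify $n$ pulls of arm 1. The second is the number needed to rule out arm $i$ once $\mu_1$ is known to accuracy $\sqrt{L/n}$. The same pulls serve both purposes.

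**Theorem 4.1.** *Let $\boldsymbol\mu\to\boldsymbol\mu^0$, with $\boldsymbol\mu^0$ critical or supercritical. Every efficient ε-PAC family satisfies $\mathbb E_{\boldsymbol\mu}[R]\ge(1-o(1))\Phi_{\boldsymbol\mu}$.*

To evaluate Φ, define

$$G(n)=\sum_{i\ge2}\max\Big\{a_i\log n,\ \frac{d_iL}{\theta(1-\sqrt{L/n})}\Big\},\qquad F(x)=\sum_{i\ge2}\max\Big\{a_ix,\ \frac{2d_i}{x}\Big\}.$$

The convex function $F$ has a unique minimizer $x^*>0$. Let $F^*=F(x^*)$.

**Proposition 4.2** (Closed forms). *For fixed $\boldsymbol\mu\in\mathcal M$,*

$$\Phi\sim\begin{cases}C^*L,&\gamma<0,\\ \min_{n_0\le n\le e^L}G(n),&\gamma=0,\\ A\log L,&\gamma>0.\end{cases}$$

*At critical instances, $\Phi=O(\sqrt L)$ in every family. Moreover:*

- *for Bernoulli rewards, $\Phi\sim F^*\sqrt L$;*
- *for uniform ν, $\Phi\sim3A\log L$;*
- *for every $q\in(0,1/2)$, some family has $\Phi=\Theta(L^q)$.*

For example, two Bernoulli arms with $\mu_1=1-\varepsilon$ have

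$$\Phi\sim\Delta_2\sqrt{\frac{2\log(1/\delta)}{(1-\mu_2)\,\mathrm{kl}(\mu_2,\mu_1)}}.$$

*Remark 4.3.* The proof of Theorem 4.1 only needs the bound $e^{o(\Phi)}$ in place of $L^{o(1)}$ in Definition 3.2. The lower bound $F^*\sqrt L$ therefore holds for every ε-PAC family whose worst-case regret is polynomial in $L$.

### 4.3 Lower Bound on Regret Near the Boundary

Consider Bernoulli rewards. A learner that has run for $e^{x\sqrt L}$ rounds has paid about $Ax\sqrt L$, and may still not know the sign of γ. It can finish now for an extra $p(x)\sqrt L$, where $p(x)=F(x)-Ax$. Alternatively, it can continue in the hope of proving $\gamma>0$, after which finishing is free.

For a critical instance, define

$$b=\frac{F^*}{A},\qquad J(x)=\int_{x^*}^x\frac{A}{p(v)}\,dv,\qquad \rho(\boldsymbol\mu)=\Big(1-\frac{p(x^*)}{F^*}e^{-J(b)}\Big)^{-1}.\tag{3}$$

If $p(x^*)=0$, then $b=x^*$ and $\rho=1$.

**Theorem 4.4.** *Let $\boldsymbol\mu$ be a critical Bernoulli instance, and obtain $\boldsymbol\mu[\gamma]$ by replacing $\mu_1$ with $1-\varepsilon+\gamma$. Every efficient ε-PAC family satisfies*

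$$\liminf_{\delta\downarrow0}\ \sup_{0\le\gamma\le1/L}\frac{\mathbb E_{\boldsymbol\mu[\gamma]}[R]}{\Phi_{\boldsymbol\mu[\gamma]}}\ge\rho(\boldsymbol\mu).$$

**Proposition 4.5.** *If $K=2$, then $\rho=1$. If $K\ge3$ and the worst arm is unique, then $\rho>1$. Always $\rho\le2/(2-e^{-3/2})\approx1.126$, and this value is approached with $K=3$.*

### 4.4 On the Sample Complexity

**Theorem 4.6.** *Fix a critical Bernoulli instance. If an ε-PAC family has $\mathbb E[\tau]\le QL$ with $Q=Q(\delta)\to\infty$, then*

$$\mathbb E[R]\ge(2-o(1))\frac{L}{\log Q}\sum_{i\ge2}d_i.$$

Thus regret $O(\sqrt L)$ requires $e^{\Omega(\sqrt L)}$ samples. The budget $O(L\log L)$ of `KLUCB+Greedy` [7] suffices on subcritical instances, but at the boundary it forces regret $\Omega(L/\log\log L)$.

## 5 The Proposed Algorithm: `KLUCB+Certify`

### 5.1 High Level Overview

The algorithm first runs `KL-UCB`, which pays the first entry of each maximum in (2). This phase ends when the sign of γ is clear or a cap $n$ is reached. The algorithm then tops up the other arms until they are ruled out, which pays the second entry. A short pilot chooses the cap.

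### 5.2 The Proposed Algorithm

In this subsection, $N_i$ and $\hat\mu_i$ denote current counts and empirical means. `KL-UCB` pulls each arm once. In each later round $t$, it pulls an arm maximizing

$$U_i=\sup\{y\in(0,1):y\le\hat\mu_i\ \text{ or }\ N_i\,\mathrm{kl}(\hat\mu_i,y)\le f(t)\},\qquad f(t)=\log(1+t\log^2t).$$

Let $\beta_s=L+\log(4Ks^2)$, and let $s(r)$ be the least positive integer with $\beta_s\le2sr^2$. Put

$$r_u=\tfrac12\sqrt{L/u},\qquad t_u=K\,s(r_u),\qquad m=s(\varepsilon/4).$$

Then $m=O(L)$, and $t_u=\Theta(u)$ for $n_0\le u\le2e^L$. We assume that δ is below a constant depending only on ν, ε and $K$. For larger δ, use that constant instead.

**Algorithm 1** `KLUCB+Certify` with cap $n\in[n_0,e^L]$

1. For $u=n_0,2n_0,4n_0,\dots$, continue `KL-UCB` to round $t_u$ and let $j$ be the most pulled arm. Leave the loop if $u\ge n$ or $|\hat\mu_j+\varepsilon-1|\ge3r_u$.
2. Set $y=\hat\mu_j-r_u+\varepsilon$. If $y\ge1$, return $j$.
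3. Pull each $i\ne j$ until it is *cleared* or $N_i\ge m$. Arm $i$ is cleared when $\hat\mu_i<y$ and $N_i\,\mathrm{kl}(\hat\mu_i,y)\ge\beta_{N_i}$.
4. If all these arms are cleared, return $j$. Otherwise, bring every arm to at least $m$ pulls and return the empirically best arm.

**Choosing the cap.** The pilot pulls each arm $\lceil\sqrt{\log L}\rceil$ times. It computes plug-in estimates of $a_i$ and $d_i$ for the arms other than its empirically best one. Undefined estimates are set to 1, and all estimates are clipped to $[1/\log L,\log L]$. The pilot samples are then discarded. We use one of two rules.

- **Plug-in cap.** Minimize the estimated $G$ over $[n_0,e^L]$.
- **Random cap** (Bernoulli rewards). Use $n=Le^{X\sqrt L}$, where $X$ has the following law on $[x^*,b]$, computed from the estimates:

$$\mathbb P(X\le x)=(\rho-1)\Big(\frac{F^*}{p(x^*)}e^{J(x)}-1\Big).\tag{4}$$

If $p(x^*)=0$, we read (4) as the point mass at $x^*$.

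### 5.3 Main Results

**Theorem 5.1.** *With the plug-in cap, `KLUCB+Certify` is efficient and ε-PAC\*. In every family of Section 4.1 and for every fixed $\boldsymbol\mu\in\mathcal M$, it satisfies $\mathbb E_{\boldsymbol\mu}[R]\sim\Phi_{\boldsymbol\mu}$.*

The algorithm is therefore optimal among all efficient ε-PAC families when $\gamma\ge0$. When $\gamma<0$, it attains the optimal ε-PAC\* constant of [7].

**Theorem 5.2.** *For Bernoulli rewards with the random cap, `KLUCB+Certify` is efficient and ε-PAC\*. Whenever $\boldsymbol\mu\to\boldsymbol\mu^0$,*

$$\limsup_{\delta\downarrow0}\frac{\mathbb E_{\boldsymbol\mu}[R]}{\Phi_{\boldsymbol\mu}}\le\begin{cases}\rho(\boldsymbol\mu^0),&\boldsymbol\mu^0\text{ critical},\\1,&\text{otherwise}.\end{cases}$$

The ratio ρ is a true price of adaptation. For any one prescribed sequence of Bernoulli instances, a suitable deterministic cap gives an efficient family with ratio 1 (Lemmas C.1 and D.2).

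Deterministic caps also show that Theorem 4.6 is tight when $Q/\log^2L\to\infty$ and $\log Q=o(\sqrt L)$. Since $\tau=O(n)$, it suffices to take $n$ to be a small multiple of $QL$ in Lemma C.1.

## 6 Conclusion and Future Work

When the best mean reaches $1-\varepsilon$, the regret of ε-BAI is governed by how long the learner can afford to pull its favorite arm. This gives new rates, exact constants, and an exact price of adaptation.

The results are asymptotic, and we have not optimized their lower-order terms. We leave open the price of adaptation in non-Bernoulli families, and the behavior when gaps shrink with δ.

## References

[1] O. Cappé, A. Garivier, O.-A. Maillard, R. Munos, G. Stoltz. Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Annals of Statistics*, 2013.

[2] B. Cho, D. Meier, K. Gan, N. Kallus. Reward maximization for pure exploration: Minimax optimal good arm identification for nonparametric multi-armed bandits. arXiv:2410.15564.

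[3] R. Degenne, W. M. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.

[4] A. Garivier, O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.

[5] A. Garivier, E. Kaufmann. Non-asymptotic sequential tests for overlapping hypotheses and application to near optimal arm identification in bandit models. arXiv:1905.03495.

[6] P. Harremoës. Bounds on tail probabilities in exponential families. arXiv:1601.05179.

[7] T. Jin, J. Yang, V. Y. F. Tan. On minimizing regret in fixed-confidence ε-best arm identification. *NeurIPS*, 2026.

[8] H. Kano, J. Honda, K. Sakamaki, K. Matsuura, A. Nakamura, M. Sugiyama. Good arm identification via bandit feedback. arXiv:1710.06360.

[9] A. R. Karlin, M. S. Manasse, L. A. McGeoch, S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 1994.

[10] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

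[11] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[12] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[13] N. Merlis, S. Mannor. Lenient regret for multi-armed bandits. *AAAI*, 2021.

[14] D. Wu, C. Shi, R. Zhou, C. Shen. Cost-aware optimal pairwise pure exploration. *AISTATS*, 2025.

[15] J. Yang, V. Y. F. Tan, T. Jin. Best arm identification with minimal regret. *JMLR*, 2026.

## A Useful Inequalities and Equalities

Since $\theta'\ge4$, equation (1) gives $\mathrm{kl}(x,y)\ge2(x-y)^2$ and

$$\mathrm{kl}(x,y)\ge\mathrm{kl}(x,y-\eta)+2\eta^2\qquad(x\le y-\eta).\tag{5}$$

Fix $g>0$. Uniformly over $x$ in a compact subset of $(0,1)$ and $x+g\le y<1$,

$$\theta(y)-\theta(x)=O(\mathrm{kl}(x,y)),\qquad \mathrm{kl}(x+\eta,y)\ge(1-O(\eta))\,\mathrm{kl}(x,y).\tag{6}$$

For the first bound, note that $\mathrm{kl}(x,y)\ge\frac g2(\theta(y)-\theta(x+g/2))$, while $\theta(x+g/2)-\theta(x)$ is bounded and $\mathrm{kl}(x,y)\ge2g^2$. The second follows by convexity, since $\partial_x\mathrm{kl}(x,y)=\theta(x)-\theta(y)$.

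As $y\uparrow1$, we have $\theta(y)\to\infty$. Hence (1) gives, locally uniformly in $x$,

$$\mathrm{kl}(x,y)\sim(1-x)\,\theta(y).\tag{7}$$

Let $\hat\mu_{i,s}$ be the mean of the first $s$ rewards of arm $i$. Chernoff's bound gives $\mathbb P(s\,\mathrm{kl}(\hat\mu_{i,s},\mu_i)\ge x)\le2e^{-x}$. So the event

$$\mathcal E=\{s\,\mathrm{kl}(\hat\mu_{i,s},\mu_i)<\beta_s\ \text{for all }i,s\}$$

has probability at least $1-\delta$. Since $\beta_s/s$ decreases, on $\mathcal E$ we have $|\hat\mu_{i,s}-\mu_i|\le r$ for all $s\ge s(r)$.

Finally, [10, Lemma 1] states that $\sum_i\mathbb E_{\boldsymbol\mu}[N_i]\,\mathrm{kl}(\mu_i,\lambda_i)$ is at least the binary divergence between the probabilities, under $\boldsymbol\mu$ and $\boldsymbol\lambda$, of any event determined at stopping. If arm 1 is not ε-best under $\boldsymbol\lambda$, this gives

$$\sum_i\mathbb E_{\boldsymbol\mu}[N_i]\,\mathrm{kl}(\mu_i,\lambda_i)\ge\mathbb P_{\boldsymbol\mu}(i_{\rm out}=1)\,L-\log2.\tag{8}$$

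## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 4.1

Let $\bar n=\max\{N_1,L\}\log^2L$. Since $\Psi(\bar n)\ge\Phi$, the theorem follows from the next lemma.

**Lemma B.1.** *Under the hypotheses of Theorem 4.1, for all fixed $B\ge1$ and $\eta\in(0,1)$,*

$$\mathbb P_{\boldsymbol\mu}\big(R<\min\{B\Phi,(1-\eta)\Psi(\bar n)\}\big)\to0.$$

*Proof.* By (7), $A\log L\le\Phi\le\Psi(n_0)=o(L)$. We work on $\{R\le B\Phi\}$, where $N_i=O(\Phi)$ for $i\ge2$, and discard finitely many events of vanishing probability. Fix a small $\xi>0$. Constants in $O(\cdot)$ do not depend on ξ.

Put $S_{i,s}=s(\hat\mu_{i,s}-\mu_i)$. The stopped log-likelihood ratio of $\boldsymbol\mu$ against $\boldsymbol\lambda$ is $\ell(\boldsymbol\lambda)=\sum_i\ell_i(\lambda_i)$, where

$$\ell_i(y)=N_i\,\mathrm{kl}(\mu_i,y)+(\theta(\mu_i)-\theta(y))S_{i,N_i}.$$

For $Y\ge0$ determined at stopping, $\mathbb E_{\boldsymbol\mu}[Ye^{-\ell(\boldsymbol\lambda)}]=\mathbb E_{\boldsymbol\lambda}[Y]$. In particular, if $j$ is not ε-best under $\boldsymbol\lambda$, then

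$$\mathbb P_{\boldsymbol\mu}\big(i_{\rm out}=j,\ \ell(\boldsymbol\lambda)\le(1-\xi)L\big)\le e^{-\xi L}.\tag{9}$$

We may assume that $\mathcal E$ holds. By Kolmogorov's maximal inequality, we may also assume $|S_{i,N_i}|\le\xi\Phi$ for $i\ge2$. Then (6) gives

$$\ell_i(y)\le(N_i+O(\xi\Phi))\,\mathrm{kl}(\mu_i,y)\qquad(i\ge2,\ \mu_1\le y<1).\tag{10}$$

**Step 1: the output is arm 1, and $N_1=\Omega(L)$.** For $j\ne1$, change only the mean of arm $j$, to $1/2-\varepsilon$. Arm $j$ is then not ε-best, and $\ell=O(N_j)=o(L)$ because rewards are bounded. By (9), we may assume $i_{\rm out}=1$.

Next change the first two means to $1/2-\varepsilon$ and $1-\varepsilon$. Arm 1 is then not ε-best, and $\ell=O(N_1+N_2)$. By (9), we may assume $N_1=\Omega(L)$. Hence $\log\bar n=\log N_1+o(\Phi)$.

**Step 2: the cost of the horizon.** Fix $i\ge2$ and change only its mean, to $\lambda_i=\mu_1+\xi$. These alternatives eventually lie in a compact supercritical subset of $\mathcal M$. Efficiency gives

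$$\mathbb E_{\boldsymbol\mu}[N_1e^{-\ell(\boldsymbol\lambda)}]=\mathbb E_{\boldsymbol\lambda}[N_1]\le\mathbb E_{\boldsymbol\lambda}[R]/\xi\le e^{o(\Phi)}.$$

By Markov's inequality, we may assume $\log N_1\le\ell(\boldsymbol\lambda)+\xi\Phi$. Now use (10), Step 1, and $\mathrm{kl}(\mu_i,\mu_1+\xi)=\mathrm{kl}(\mu_i,\mu_1)+O(\xi)$ to obtain

$$\frac{\log\bar n}{\mathrm{kl}(\mu_i,\mu_1)}\le N_i+O(\xi\Phi).\tag{11}$$

In particular, $\log N_1=o(L)$.

**Step 3: the cost of the certificate.** For each integer $1\le s\le e^{\xi L/2}$, put $h_s=\sqrt{L/(\max\{s,L\}\log^2L)}$. When $\mu_1+\varepsilon-h_s<1$, consider for each $i\ge2$ the alternative with

$$\lambda_1=\mu_1-2h_s,\qquad\lambda_i=\mu_1+\varepsilon-h_s,$$

and other means unchanged. Arm 1 is not ε-best under it. By (9) and a union bound, we may assume $\ell>(1-\xi)L$ for all these alternatives at once.

Take $s=N_1$, so that $h_s=\sqrt{L/\bar n}$ and $sh_s^2\le L/\log^2L$. On $\mathcal E$,

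$$\ell_1(\lambda_1)=O\big(sh_s^2+h_s\sqrt{s\beta_s}\big)=o(L).$$

Thus $\ell_i(\lambda_i)\ge(1-2\xi)L$, and (10) yields

$$\frac{L}{\mathrm{kl}(\mu_i,\mu_1+\varepsilon-\sqrt{L/\bar n})}\le N_i+O(\xi\Phi).\tag{12}$$

This also holds when $\mu_1+\varepsilon-h_s\ge1$, since the left side is then zero.

Together, (11) and (12) give $\Psi(\bar n)\le R+O(\xi\Phi)\le R+O(\xi)\Psi(\bar n)$. Choose ξ small in terms of η and $B$. □

### B.2 Proof of Theorem 4.4

We use the notation and lemmas of Appendix D.2. Define $X_\delta$ by $\bar n=n(X_\delta)$. Any sequence $\delta\downarrow0$ has a subsequence along which the law of $X_\delta$ under the critical instance $\boldsymbol\mu$ converges on $[0,\infty]$. Let $X$ have the limit law, and work along this subsequence.

Fix $0<z'<z\le\infty$ and let $\gamma=e^{-z\sqrt L/2}$. By Lemma D.2(c), $\Phi_{\boldsymbol\mu[\gamma]}\sim\sqrt L\min\{Az,F^*\}$. For the instance $\boldsymbol\mu[\gamma]$, we also have

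$$\Psi(\bar n)\ge(1-o(1))\sqrt L\,c^+(X_\delta,z').$$

This follows from Lemma D.2(a) if $X_\delta<z'$, and from the first entries in (2) otherwise.

The variable $c^+(X_\delta,z')$ is determined by the first $\lceil n(z')\rceil$ rewards of arm 1, the rewards of the other arms, and the policy's randomization. The divergence between the laws of these data under $\boldsymbol\mu$ and $\boldsymbol\mu[\gamma]$ is $O(n(z')\gamma^2)\to0$. Their total variation distance therefore vanishes.

Since $c^+(\cdot,z')$ is lower semicontinuous, Lemma B.1 and the portmanteau theorem give, for every constant $B'$,

$$\liminf\ \mathbb E_{\boldsymbol\mu[\gamma]}[R]/\sqrt L\ \ge\ \mathbb E\min\{B',c^+(X,z')\}.$$

Let $B'\uparrow\infty$ and $z'\uparrow z$. By monotone convergence, the right side tends to $\mathbb E\,c^+(X,z)$. Divide by $\min\{Az,F^*\}$, take the supremum over $z$, and apply Lemma D.1(b). □

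### B.3 Proof of Theorem 4.6

It suffices to consider sequences of δ along which $\mathbb E[R]=O(L/\log Q)=o(L)$. Markov's inequality and the first part of Step 1, which does not use efficiency, give $\mathbb P(i_{\rm out}=1)\to1$.

Apply (8) with $\lambda_1=\mu_1-2h$ and $\lambda_i=1-h$, where $h=\xi/\sqrt Q$. Arm 1 contributes $O(\xi^2L)$. By (7), $\mathrm{kl}(\mu_i,1-h)\sim\frac12(1-\mu_i)\log Q$. Hence

$$\mathbb E[N_i]\ge(1-O(\xi^2)-o(1))\frac{2L}{(1-\mu_i)\log Q}.$$

Multiply by $\Delta_i$, sum over $i\ge2$, and let $\xi\downarrow0$. □

## C Proof of Correctness and Regret Bounds of `KLUCB+Certify`

### C.1 Proof of Correctness

The number of pulls is bounded. On $\mathcal E$, the arm $j$ has at least $s(r_u)$ pulls, so $y\le\mu_j+\varepsilon$. If $y\ge1$, then $j$ is ε-best.

A cleared arm has $\mu_i<y$, since otherwise $N_i\,\mathrm{kl}(\hat\mu_i,\mu_i)\ge\beta_{N_i}$, contradicting $\mathcal E$. So $j$ is also ε-best if all other arms are cleared. In the remaining case, all estimates are accurate to $\varepsilon/4$, and the output is again correct. Thus the family is ε-PAC for every choice of cap.

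### C.2 Regret for a Given Cap

Let $n_\gamma=\max\{n_0,L/\gamma^2\}$, which is infinite when $\gamma=0$.

**Lemma C.1.** *Let $\boldsymbol\mu\to\boldsymbol\mu^0$. Uniformly over caps $n\in[n_0,e^L]$, we have $\mathbb P(i_{\rm out}=1)\to1$ and*

$$\mathbb E[R]\le(1+o(1))\Psi(n'),\qquad n'=\min\{n,n_\gamma\}.$$

*Proof.* Fix a small $\eta>0$ and imagine `KL-UCB` running forever on the same reward sequences.

**Bounding the `KL-UCB` counts.** This step is standard [12, Chapter 10]. Let $Z$ count the rounds with $U_1<\mu_1-\eta$. Let $T_i$ be the last $s$ with $\hat\mu_{i,s}>\mu_i+\eta$, or zero if there is none. By (5) and Chernoff's bound,

$$\mathbb E[Z]\le2\sum_{t,s}e^{-f(t)-2s\eta^2}<\infty,\qquad \mathbb E[T_i]\le\sum_sse^{-2s\eta^2}<\infty.$$

Consider the last pull of $i\ge2$, up to round $t$, at which $U_1\ge\mu_1-\eta$. Then $U_i\ge\mu_1-\eta$. So the previous count $s$ of arm $i$ satisfies $s\le T_i$ or $s\,\mathrm{kl}(\mu_i+\eta,\mu_1-\eta)\le f(t)$. Later pulls are counted by $Z$. Hence, for all $t$, the count at round $t$ satisfies

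$$N_i(t)\le1+Z+T_i+\frac{f(t)}{\mathrm{kl}(\mu_i+\eta,\mu_1-\eta)}.\tag{13}$$

**Bounding the bad event.** Let $\mathcal G$ be the event that $\mathcal E$ holds and $j=1$ at every checkpoint $t_u$ with $u\le2e^L$. The most pulled arm has at least $t_u/K$ pulls. By (13) and Markov's inequality,

$$\mathbb P(\mathcal G^c)\le\delta+\sum_{u=n_0,2n_0,\dots}O\Big(\frac{\log u}{u}\Big)=O\Big(\frac1{L\log L}\Big).$$

On every path, $N_i\le Z+T_i+O(L)$, because $u\le2e^L$ and $m=O(L)$. Therefore $\mathbb E[R\,\mathbf 1_{\mathcal G^c}]=O(1)$.

**Bounding the good event.** On $\mathcal G$, the margin test in Line 1 can pass only if $|\gamma|\ge2r_u$, and it must pass if $|\gamma|\ge4r_u$. So the final level satisfies $n'\le u\le8n'$. Consequently,

$$y\ge y':=\mu_1+\varepsilon-\sqrt{L/n'}\ge\mu_1+3\varepsilon/4.$$

If Line 3 is reached, an arm $i\ge2$ with at least $m$ pulls has $\hat\mu_i\le y-\varepsilon/2$ and is cleared. Thus arm 1 is returned, and Line 4 makes no pulls.

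If Line 3 pulls arm $i$ when its count is $s>T_i$, then $s<m$ and $s\,\mathrm{kl}(\mu_i+\eta,y')\le\beta_m$. Together with (13), this gives

$$N_i\le1+Z+T_i+\max\left\{\frac{f(t_u)}{\mathrm{kl}(\mu_i+\eta,\mu_1-\eta)},\ \frac{\beta_m}{\mathrm{kl}(\mu_i+\eta,y')}\right\}.$$

Here $f(t_u)\sim\log n'$ and $\beta_m\sim L$. By (6) and continuity, $\mathbb E[R]\le(1+O(\eta)+o(1))\Psi(n')+O(1)$, where the last constant depends on η. Since $\Psi(n')\ge A\log L\to\infty$, letting $\eta\downarrow0$ finishes the proof. □

### C.3 Proofs of Theorems 5.1 and 5.2

The pilot costs $O(\sqrt{\log L})=o(\Phi)$. The cap is independent of later rewards, so Lemma C.1 applies conditionally on it.

The random cap lies in $[n_0,e^L]$. Indeed, $x^*$ lies between the smallest and largest of the numbers $\sqrt{2d_i/a_i}$, and $b\le2x^*$ by Appendix D.3. Clipping therefore gives $1/\log L\le X\le4\log L$.

Lemma C.1 gives the ε-PAC\* property. If $\boldsymbol\mu^0$ is not critical, then eventually $n'=n_0$ for every cap, and $\Psi(n_0)\sim\Phi$ by Appendix D.1. This proves both upper bounds in that case, and it proves efficiency.

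Now let $\boldsymbol\mu^0$ be critical. Let $\kappa\ge1$ be the largest ratio, in either direction, between a pilot estimate and the corresponding $a_i$ or $d_i$ of $\boldsymbol\mu^0$. If the pilot picks the wrong best arm, pair the indices arbitrarily. Always $\kappa=O(\log L)$. Except with probability $2K\exp(-2(\log L)^{1/4})$, all pilot means are accurate to $(\log L)^{-1/8}$, and then $\kappa=1+o(1)$. Hence $\mathbb E[\kappa^4]\to1$.

**Plug-in cap.** At a fixed critical instance, $n'=n$ and $G(n)\le\kappa^2\min G$. Since $\Psi\sim G$ uniformly, $\mathbb E[R]\le(1+o(1))\Phi$.

The reverse inequality in Theorem 5.1 is Theorem 4.1 when $\gamma\ge0$. When $\gamma<0$, it is the bound of [7, Theorem 4.5], which also follows from (8) by changing only arm $i$ and letting $\lambda_i\downarrow\mu_1+\varepsilon$.

**Random cap.** The estimated costs $c^\pm$ are within a factor κ of the true ones. Lemma D.1 identifies ρ as a minimax ratio of these costs, so its estimate is at most $\kappa^2\rho$. Applying Lemma D.1(a) to the estimates gives

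$$\mathbb E[c_\delta(X)\mid\text{pilot}]\le\kappa^4\rho\,\inf_xc_\delta(x).$$

Lemmas C.1 and D.2 now give $\mathbb E[R]\le(\rho+o(1))\Phi$. □

## D On the Characteristic Regret

### D.1 Proof of Proposition 4.2

If $\gamma<0$, then $\Psi(n)\ge C^*L$ for all $n$, and $\Psi(n_0)\sim C^*L$. If $\gamma>0$, then eventually $\Phi=\Psi(n_0)=A\log n_0$. Both statements hold locally uniformly.

If $\gamma=0$, then (7) gives $\Psi(n)\sim G(n)$ uniformly over $n\ge n_0$. Values $n>e^L$ are irrelevant, since there $\Psi(n)\ge AL$, whereas $\Psi(n_0)=o(L)$. In every family, $\theta(1-h)\ge\log(1/h)-O(1)$, so $G(Le^{\sqrt L})=O(\sqrt L)$.

- For Bernoulli rewards, $\theta(1-h)\sim\log(1/h)$. Thus $G(Le^{x\sqrt L})\sim\sqrt L\,F(x)$ uniformly.
- For uniform ν, the mean is $(1-e^{-\theta})^{-1}-1/\theta$, so $\theta(1-h)\sim1/h$. The second entries of $G$ have order $L^{3/2}n^{-1/2}$. They are bounded at $n=L^3$ and polynomially large for $n\le L^{3-\xi}$. Hence $\min G\sim3A\log L$.
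- Let ν be proportional to an atom at 1 plus the density $\exp(-(1-x)^{-\alpha})$, where $\alpha>0$. As $\theta\to\infty$, the distance from the mean to 1 has order
$$\int_0^1ve^{-\theta v-v^{-\alpha}}dv=\exp\big(-\Theta(\theta^{\alpha/(1+\alpha)})\big).$$
So $\theta(1-h)=\Theta(\log^{1+1/\alpha}(1/h))$. Balancing the two entries gives $\min G=\Theta(L^{\alpha/(1+2\alpha)})$, and these exponents fill $(0,1/2)$. □

### D.2 The Rent-or-Buy Problem

For $x\in[0,\infty]$ and $z\in(0,\infty]$, with $F(0)=F(\infty)=\infty$, define

$$c^+(x,z)=\begin{cases}F(x),&x<z,\\Az,&x\ge z,\end{cases}\qquad c^-(x,z)=F(\min\{x,z\}).$$

Their infima over $x$ are $\min\{Az,F^*\}$ and $F(\min\{x^*,z\})$. Each is attained at $x^*$ or at $b$.

**Lemma D.1.** *(a) The law (4) satisfies $\mathbb E\,c^\pm(X,z)\le\rho\inf_xc^\pm(x,z)$ for every $z$.*

*(b) Every law on $[0,\infty]$ satisfies $\sup_z\mathbb E\,c^+(X,z)/\min\{Az,F^*\}\ge\rho$.*

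*Proof.* The case $p^*:=p(x^*)=0$ is immediate. Otherwise $b>x^*$ and $p(b)=F(b)-F^*>0$. Since $p$ is nonincreasing, it is positive on $[x^*,b]$.

(a) Let $\Gamma$ be the right side of (4). By (3), $\Gamma(b)=1$. Also $p\Gamma'=A(\Gamma+\rho-1)$, and the atom at $x^*$ is $(\rho-1)Ax^*/p^*$. Consider

$$\mathbb E\,c^+(X,z)=A\,\mathbb E\min\{X,z\}+\mathbb E[p(X)\mathbf 1\{X<z\}].$$

This equals $Az$ for $z\le x^*$ and jumps to $\rho Ax^*$ just after $x^*$. On $(x^*,b)$, its derivative is $A(1-\Gamma)+p\Gamma'=\rho A$. From $b$ onward, it equals $\rho Ab=\rho F^*$.

For $c^-$, the ratio is 1 when $z\le x^*$. Otherwise $c^-(X,z)\le F(X)=c^+(X,\infty)$, whose mean is $\rho F^*$.

(b) Let $W$ have survival function $H$, equal to 1 on $[0,x^*]$, to $p^*e^{-J}/p$ on $[x^*,b]$, and to $H(b)$ afterwards. The remaining mass lies at infinity. This is a valid law because $H'/H=-F'/p\le0$ almost everywhere on $(x^*,b)$. We have

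$$\mathbb E\,c^+(x,W)=A\int_0^xH(v)\,dv+p(x)H(x).$$

This equals $F(x)$ for $x\le x^*$, equals $F^*$ on $[x^*,b]$, and equals $F^*+H(b)(F(x)-F(b))$ for $x>b$. It is therefore always at least $F^*$. On the other hand,

$$\mathbb E\min\{AW,F^*\}=A\int_0^bH(v)\,dv=F^*-p^*e^{-J(b)}=F^*/\rho.$$

Averaging over an independent $X$ proves (b). □

Now consider Bernoulli instances $\boldsymbol\mu\to\boldsymbol\mu^0$ with $\boldsymbol\mu^0$ critical, and take $F$ and $A$ from $\boldsymbol\mu^0$. Put

$$n(x)=Le^{x\sqrt L},\qquad z=\frac{\log\gamma^{-2}}{\sqrt L},\qquad w=z+\frac{\log L}{\sqrt L}.$$

Let $c_\delta(x)=c^+(x,w)$ if $\gamma>0$, and $c_\delta(x)=c^-(x,z)$ otherwise.

**Lemma D.2.** *Uniformly over $x$ with $n(x)\ge n_0$:*

*(a) if $n(x)\le n(z)/4$, then $\Psi(n(x))\sim\sqrt L\,F(x)$;*

*(b) $\Psi(\min\{n(x),n_\gamma\})\le(1+o(1))\sqrt L\,c_\delta(x)$.*

*Moreover, (c) $\Phi\sim\sqrt L\,\inf_xc_\delta(x)$.*

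*Proof.* Let $h=e^{-x\sqrt L/2}-\gamma$, which tends to zero uniformly. By (7), the second entry in (2), multiplied by $\Delta_i$, is $(1+o(1))d_iL/\log(1/h)$ if $h>0$. It is zero otherwise. Additive terms of order $\log L$ are negligible against $\sqrt L\,F\ge\sqrt L\,F^*$.

In (a), $h$ is within a factor 2 of $e^{-x\sqrt L/2}$, which gives the claim.

Suppose $\gamma\le0$. Then $h$ is within a factor 2 of $e^{-\min\{x,z\}\sqrt L/2}$. Hence $\Psi(n(x))\ge(1-o(1))\sqrt L\,c^-(x,z)$, which gives the lower bound in (c). The same estimate of $h$ holds at $\min\{n(x),n_\gamma\}$, whose logarithm is at most $\min\{x,z\}\sqrt L+\log n_0$. This gives (b).

Suppose $\gamma>0$. If $x<z$, then $h\le e^{-x\sqrt L/2}$ gives (b). If $x\ge z$, the left side of (b) is $\Psi(n_\gamma)\sim Aw\sqrt L$. This proves (b) for $x\ge w$. For $z\le x<w$, use $Aw\le Ax+o(1)\le(1+o(1))F(x)$. Finally, each $n\ge n_0$ either falls under (a) or has $\log n\ge w\sqrt L-\log4$. This gives the lower bound in (c).

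For both signs, the upper bound in (c) follows from (b) at $x^*$ or $b$. □

### D.3 Proof of Proposition 4.5

Let $x_i=\sqrt{2d_i/a_i}$ be the kink of the $i$-th term of $F$. If $K=2$, then $x^*=x_2$ and $p(x^*)=0$.

Suppose $K\ge3$ and arm $k$ is the unique worst arm. The function $\mathrm{kl}(v,\mu_1)/(1-v)$ has derivative $\log(v/\mu_1)/(1-v)^2<0$ for $v<\mu_1$. So $x_k$ is strictly the largest kink. By strict convexity of $\mathrm{kl}(\cdot,\mu_1)$, $a_k$ is strictly the smallest of the $a_i$. The left derivative of $F$ at $x_k$ is therefore $A-2a_k>0$. Hence $x^*<x_k$, so $p(x^*)>0$ and $\rho>1$.

For the upper bound, assume $p(x^*)>0$ and put $\sigma=p(x^*)/(Ax^*)$, so that $b=(1+\sigma)x^*$. The right derivative of $F$ at $x^*$ is nonnegative. For any positive coefficients $a_i,d_i$, this gives

$$p(x^*)\le\sum_{i:\,x_i>x^*}\frac{2d_i}{x^*}\le Ax^*,$$

so $\sigma\le1$. Since $xp(x)$ is nonincreasing,

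$$J(b)\ge\int_{x^*}^b\frac{Av}{x^*p(x^*)}\,dv=1+\frac\sigma2.$$

Therefore

$$1-\frac1\rho\le\frac{\sigma}{1+\sigma}e^{-1-\sigma/2}\le\frac12e^{-3/2},$$

because the middle expression increases on $(0,1]$.

For tightness, take $K=3$, fix $\mu_3$, and let $\mu_2\uparrow\mu_1$. Then $a_2\to\infty$ and $d_2\to0$. Substitute $x=v\sqrt{2d_3/a_2}$ and divide costs by $\sqrt{2d_3a_2}$, which leaves ρ unchanged. Locally uniformly, $F$ tends to $v+1/v$ and $p$ tends to $1/v$. Thus $p(x^*)/F^*\to1/2$ and $J(b)\to\int_1^2v\,dv=3/2$. □
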